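# Strategic Experimentation with Poisson Bandits: The Limits of Taking Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Markov perfect equilibria of the continuous-time experimentation game with $N\ge 2$ identical Poisson bandits, allowing strategies to switch actions infinitely often. When a success is conclusive, we construct a pure-strategy equilibrium that performs exactly the efficient amount of experimentation. When it is inconclusive, the cut-off beliefs of all equilibria, pure or mixed, are bounded away from the efficient one. As $N$ grows with the other parameters fixed, their infimum is then of order $N^{-1/\beta}$ for an explicit $\beta>1$, while the efficient cut-off is of order $1/N$. For two players and either kind of news, we find an equilibrium that has the lowest cut-off and the highest average payoff at every belief, both among pure-strategy equilibria and among all equilibria. For more players, we determine the infimum of the pure-strategy cut-offs up to the factor $N/(N+1)$, and show that our equal-sharing equilibrium can be improved by sharing the burden unequally.

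*JEL Classification:* C73, D83, H41, O32.

*Keywords:* strategic experimentation, two-armed bandit, Poisson process, Markov perfect equilibrium, free-riding.

## Introduction

Suppose that several neighbouring farmers are curious about a new crop. Each can see the others' fields, so each would like someone else to try it. They may get round this by taking turns: one farmer accepts a costly trial today because, if it disappoints, a neighbour will run the next one. How far can such an arrangement carry them, when nothing but their common opinion of the crop determines whose turn it is?

Cripps, Keller and Rady (2002), henceforth CKR, pose this question in a Poisson counterpart of the game of Bolton and Harris (1999). Their Proposition 6.4 treats two players and conclusive news, meaning that one success proves the risky arm to be good. It shows that Markov perfect equilibria (MPE) with infinitely many turns can stop arbitrarily close to the efficient cut-off belief. CKR note that more players can be accommodated, and expect their analysis of pure-strategy equilibria to extend to inconclusive news.

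Later work has developed the model in three directions. Keller, Rady and Cripps (2005) study conclusive news with $N$ players, and also obtain an approximately efficient amount of experimentation from infinite switching. Keller and Rady (2010) study inconclusive news with finitely many switches and construct asymmetric equilibria that dominate the symmetric one. They find that rewarding the last experimenter lowers the cut-off but may slow experimentation at higher beliefs, and suggest that no equilibrium maximises the average payoff uniformly. Hörner, Klein and Rady (2022) drop the Markov restriction and characterise the best average payoff of the discrete-time game with frequent actions. To our knowledge, the best that Markov equilibria can achieve with inconclusive news has remained undetermined.

We work in continuous time with infinite switching allowed, and obtain four results.

First, the efficient amount of experimentation is attained exactly when news is conclusive, for every $N$. When news is inconclusive, it cannot even be approached, by pure or by mixed equilibria. So CKR's proposition can be strengthened in their case and fails in every other.

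Second, with two players and either kind of news there is a uniformly best equilibrium: it has the lowest cut-off and the highest average payoff at all beliefs. This is so within the class of pure-strategy MPE, and again within the class of all MPE. Once infinite switching is admitted, the trade-off found by Keller and Rady therefore no longer prevents a uniform optimum for two players.

Third, for every $N$ we construct a pure-strategy MPE such that no pure-strategy MPE has a cut-off below $N/(N+1)$ times its own. The players share the burden of experimentation equally in this equilibrium. For $N\ge3$, a slightly unequal arrangement does strictly better, and we do not identify the exact optimum.

Fourth, with inconclusive news and the other parameters fixed, the infimum of all equilibrium cut-offs is of order $N^{-1/\beta}$, where $\beta>1$ solves an explicit equation. Along a history without successes, the best that a large group can do is thus to perform about a fraction $1/\beta$ of the efficient amount of experimentation.

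Several ingredients come from earlier work. The best-response conditions, and the equal-sharing bound for two players with conclusive news and finitely many switches, are in CKR. Equilibria whose intensity rises in unit steps appear in Keller, Rady and Cripps (2005). Keller and Rady (2010) handle inconclusive news by arranging turns so that payoffs coincide at the ends of short intervals of beliefs, and combine such turns with symmetric mixing at higher beliefs. We use both devices, together with McNaughton's (1959) wrap-around rule for scheduling. Our bounds on arbitrary equilibria come from rescaling the odds, in the spirit of the sliding method of Berestycki and Nirenberg (1991).

Section 1 describes the model. Section 2 solves a team problem with a limit on the speed of experimentation, and Section 3 uses it to bound all equilibria. Section 4 constructs equilibria and contains the main result, Proposition 4.2. Section 5 considers large groups, and Section 6 concludes. Two proofs are in the Appendix.

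## 1 Poisson Bandits

Time is continuous and the discount rate is $r>0$. Each of $N\ge2$ players has a safe arm $S$, which pays a flow $s$, and a risky arm $R$, which pays lump-sums $h$ at Poisson times. The risky arms are either all good, with arrival rate $\lambda_1$, or all bad, with arrival rate $\lambda_0$, and are independent given their quality. We assume $0\le\lambda_0h<s<\lambda_1h$. News is *conclusive* if $\lambda_0=0$ and *inconclusive* otherwise.

Actions and outcomes are public, so the players share a belief $p$ that the arms are good. Write
$$\Delta\lambda=\lambda_1-\lambda_0,\qquad \lambda(p)=p\lambda_1+(1-p)\lambda_0,\qquad c(p)=s-\lambda(p)h .$$
Player $n$ devotes a fraction $k_n\in[0,1]$ of her time to $R$. The *intensity* of experimentation is $K=\sum_nk_n$, and $K_{\neg n}=K-k_n$. Successes arrive at the expected rate $K\lambda(p)$ and move the belief to $j(p)=\lambda_1p/\lambda(p)$. Between successes, $\dot p=-K\Delta\lambda\,p(1-p)$. Player $n$'s payoff is
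$$u_n(p)=s-\mathrm E\left[\int_0^\infty re^{-rt}k_{n,t}\,c(p_t)\,dt\;\Big|\;p_0=p\right].$$

A *Markov strategy* is a function $k_n:\,]0,1[\,\to[0,1]$ such that, for each $p$, it is Lipschitz on some interval $[p-\epsilon,p]$. At the beliefs $0$ and $1$, players use the arm known to be better. A strategy is *pure* if its values lie in $\{0,1\}$. Since beliefs drift downward, every profile determines a unique law of motion. This class contains the left-continuous, piecewise Lipschitz strategies of Keller and Rady (2010) and the infinitely switching strategies of CKR.

A profile is an MPE if no player gains, at any initial belief, from using another Markov strategy. Its *cut-off* is $\underline p=\inf\{p:K(p)>0\}$, and its average payoff is $\bar u=\frac1N\sum_nu_n$. The *amount* of experimentation is $\int_0^\infty K_t\,dt$.

It is convenient to replace beliefs by normalised odds, and payoffs $u$ by normalised gains $w$ over the safe arm:
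$$x=\frac{\lambda_1h-s}{s-\lambda_0h}\,\frac{p}{1-p},\qquad u(p)=s+(s-\lambda_0h)(1-p)\,w(x).$$
We regard strategies as functions of $p$ or $x$ interchangeably. The cost $c(p)$ equals $(s-\lambda_0h)(1-p)\gamma(x)$, where
$$\gamma(x)=1-x .$$
Similarly, the benefit of an experiment,
$$b(p,u)=\big[\lambda(p)\big(u(j(p))-u(p)\big)-\Delta\lambda\,p(1-p)u'(p)\big]/r,$$
equals $(s-\lambda_0h)(1-p)Bw(x)$, where
$$rBw(x)=Jw(x)-\lambda_0w(x)-\Delta\lambda\,xw'(x).$$
Here $Jw(x)=\lambda_0w(qx)$ with $q=\lambda_1/\lambda_0$ if $\lambda_0>0$, and $Jw(x)=\lambda_1x\lim_{z\to\infty}w(z)/z$ if $\lambda_0=0$. The operator $B$ annihilates affine functions and commutes with the rescaling $x\mapsto ax$.

Call $v$ a *test function* if it is non-negative and Lipschitz on $[0,\infty[$, and $v(x)/x\to1$ as $x\to\infty$.

**Lemma 1.1** *Fix a profile. Let $(w,\kappa)$ be either $(w_n,k_n)$ or $(\bar w,K/N)$, and let $v$ be a test function.*

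*(i) If $v\ge KBv-\kappa\gamma$ almost everywhere, then $w\le v$. Moreover, $w(x)<v(x)$ if $K(x)>0$ and the inequality is strict almost everywhere on a left neighbourhood of $x$.*

*(ii) If $v=KBv-\kappa\gamma$ almost everywhere, and $v=0$ wherever $K=0$, then $w=v$.*

PROOF: Let $u_v$ and $u$ be the payoffs corresponding to $v$ and $w$. The function $u_v$ is bounded and absolutely continuous along the drift, and $u_v(1)=\lambda_1h$. Dynkin's formula (see Davis, 1993) gives
$$u_v(p)-u(p)=(s-\lambda_0h)\,\mathrm E\int_0^\infty re^{-rt}(1-p_t)\,[v-KBv+\kappa\gamma](x_t)\,dt,$$
with zero integrand when $p_t=1$. Where $K=0$, the bracket equals $v$. The state spends no time in a null subset of $\{K>0\}$. Both claims follow. ■

When $\lambda_0>0$, we shall also use the process $X_\tau$ that $x$ follows if the arms are bad and the intensity is always one. It decays at rate $\Delta\lambda$ and is multiplied by $q$ at rate $\lambda_0$, so its generator is $rB$. As $\lambda_0\ln q<\Delta\lambda$, it tends to zero almost surely.

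## 2 The Constrained Team Problem

We first recall the efficient benchmark (CKR, Proposition 3.1). A team that maximises $\bar u$ uses all risky arms above a belief $p_N^*$ and none below. The corresponding odds are $x_N^*=\mu_N/(\mu_N+1)$, where $\mu_N>0$ solves
$$r/N+\lambda_0-\mu\Delta\lambda=\lambda_0(\lambda_0/\lambda_1)^\mu .\tag{1}$$
The team's normalised value $W^*$ is of class $C^1$, vanishes on $[0,x_N^*]$, and satisfies $BW^*=(W^*+\gamma)/N$ above $x_N^*$.

In equilibrium, a high intensity can be sustained only if payoffs are large relative to the cost of experimenting. We therefore consider a team whose intensity is limited by the ratio $w/\gamma$. A *schedule* is a non-decreasing, right-continuous function $\phi:[0,\infty[\,\to[1,N]$ that has finitely many Lipschitz pieces, equals $1$ near zero, and equals $N$ from $N-1$ on. The two that matter most are
$$\phi^\dagger(y)=\min\{N,\,1+\lfloor y\rfloor\},\qquad \phi^\circ(y)=\min\{N,\,\max\{1,Ny\}\}.$$

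Let $\mathcal V$ be the set of non-decreasing functions $V$ with $(x-1)^+\le V(x)\le x$. For $V\in\mathcal V$, put
$$g_V=JV-r\gamma/N,\qquad K_V(x)=\begin{cases}\phi\big(V(x)/\gamma(x)\big)&\text{if }x<1,\\ N&\text{if }x\ge1,\end{cases}$$
and
$$TV(x)=\int_0^\infty g_V^+(xe^{-\Delta\lambda\tau})\exp\left(-\int_0^\tau\Big[\lambda_0+\frac r{K_V(xe^{-\Delta\lambda\sigma})}\Big]d\sigma\right)d\tau .\tag{2}$$
Thus $TV$ is the solution that vanishes near zero of
$$\Delta\lambda\,xw'=g_V^+-(\lambda_0+r/K_V)\,w.\tag{3}$$

**Proposition 2.1 (Constrained solution)** *For each schedule $\phi$, the iterates of $T$ starting from $V(x)=x$ decrease to a fixed point $W\in\mathcal V$, which is weakly increasing in $\phi$. The function $g_W$ has a unique zero $x_\phi\in\,]0,1[$. With $K^\phi=K_W$:*

*(i) $W$ vanishes on $[0,x_\phi]$, is positive above $x_\phi$, and is Lipschitz with $0\le W'\le1$;*

*(ii) $BW=W/K^\phi+\gamma/N$ almost everywhere above $x_\phi$, and $0\le BW<\gamma/N$ below $x_\phi$.*

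*In particular,*
$$0\le BW\le W/K^\phi+\gamma/N\quad\text{almost everywhere.}\tag{4}$$

PROOF: Both $g_V$ and $K_V$ are non-decreasing in $x$ and in $V$. By (2), $TV$ is non-negative and non-decreasing in $x$, in $V$ and in $\phi$.

The bounds $g_V^+\le(\lambda_1+r/N)x$ and $K_V\le N$ give $TV\le x$. For $x\ge1$, we have $K_V=N$ and $g_V\ge\lambda_1x-\lambda_0+r(x-1)/N$, so $x-1$ is a subsolution of (3). As $TV(1)\ge0$, this gives $TV\ge x-1$. Hence $T$ maps $\mathcal V$ into itself, and the iterates decrease to some $W\in\mathcal V$. Right-continuity of $\phi$ and dominated convergence yield $TW=W$.

By (3), $W$ is locally Lipschitz. So $g_W$ is continuous and strictly increasing, with $g_W(0)<0<g_W(1)$. By (2), $W$ is positive exactly above $x_\phi$. There, (3) is the equation in (ii). Below $x_\phi$ we have $rBW=JW$ and $g_W<0$. This proves (ii), and (4) follows because $W/K^\phi+\gamma/N\ge(W+\gamma)/N\ge0$.

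It remains to show that $Z=W+\gamma$ is non-increasing. We have $0\le Z\le1$ and $BZ=BW\ge0$. If $\lambda_0=0$, the last inequality says that $Z'\le0$. If $\lambda_0>0$, it makes $Z(X_\tau)$ a bounded submartingale. Started at $x$, the process $X$ hits every level $z\in\,]0,x[$, since it tends to zero and has no downward jumps. Optional stopping gives $Z(x)\le Z(z)$. ■

By Lemma 1.1(ii), $W$ is the average payoff of any profile whose intensity is zero up to $x_\phi$, and the left-continuous version of $K^\phi$ above it. For the schedule $\phi^\dagger$, we write $W^\dagger$, $K^\dagger$ and $x_N^\dagger$ for these objects, and $U_N^\dagger$ and $p_N^\dagger$ for the payoff function and cut-off in the original variables. The superscript $\circ$ is used in the same way.

**Proposition 2.2 (Constrained cut-off)** *For every schedule, $x_\phi=x_N^*$ if $\lambda_0=0$, and $x_\phi>x_N^*$ if $\lambda_0>0$.*

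PROOF: If $\lambda_0=0$, then $g_W(x)=\lambda_1x-r(1-x)/N$. Its zero is $r/(r+N\lambda_1)=x_N^*$.

Let $\lambda_0>0$. Smooth pasting gives $g_{W^*}(x_N^*)=0$, so $W^*$ is given by (2) with $V=W^*$ and with $K_V$ replaced by $N$. Since $W$ is a feasible average payoff, $W\le W^*$. Thus $g_W\le g_{W^*}$ and $x_\phi\ge x_N^*$.

Now $K^\phi=1<N$ immediately to the right of $x_\phi$. Comparing the two integrals therefore gives $W<W^*$ everywhere above $x_\phi$. In particular $W(qx_\phi)<W^*(qx_\phi)$, so $g_{W^*}(x_\phi)>g_W(x_\phi)=0$. Hence $x_\phi>x_N^*$. ■

With conclusive news, the value of a success does not depend on what happens afterwards. With inconclusive news it does, and any subsequent slowness makes the last experiments not worth their cost.

## 3 The $N$-Player Strategic Problem

The following best-response conditions are those of CKR (Section 4). We give a proof that covers the present class of strategies.

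**Lemma 3.1** *(i) In any MPE, $0\le w_n(x)\le x$. If $x<1$ and $k_n(x)>0$, then $w_n(x)\ge K_{\neg n}(x)\gamma(x)$.*

*(ii) Given a profile, let $w_1,\dots,w_N$ be test functions that vanish where $K=0$ and satisfy $w_n=KBw_n-k_n\gamma$ almost everywhere. Suppose that, almost everywhere,*

- *$w_n\ge K_{\neg n}\gamma$ if $k_n>0$;*
- *$w_n\le K_{\neg n}\gamma$ if $k_n<1$ and $K>0$;*
- *$Bw_n\le\gamma$ if $K=0$.*

*Then the profile is an MPE with payoffs $w_n$.*

PROOF: See the Appendix. ■

Next, we bound the payoffs of any profile that respects a rescaled version of the speed limit $K^\phi$.

**Lemma 3.2** *Let $\phi$ be a schedule, $W$ its fixed point, and $a\ge1$. Suppose that a profile satisfies*
$$K(x)\le K^\phi(ax)\quad\text{for all }x>0.\tag{5}$$
*(i) Then $\bar w(x)\le W(ax)/a$. If the profile is an MPE, then $K(x)=0$ for $x<x_\phi/a$.*

*(ii) If $\phi=\phi^\dagger$, then $w_n(x)\le[W(ax)+1/N]/a$ for each $n$.*

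PROOF: (i) Let $v(x)=W(ax)/a$. We have $Bv(x)=BW(ax)/a$ and $\gamma(x)\ge\gamma(ax)/a$. By (4) and (5),
$$K(x)\Big[Bv(x)-\frac{\gamma(x)}N\Big]\le\frac{K(x)}a\Big[BW(ax)-\frac{\gamma(ax)}N\Big]\le v(x),$$
so Lemma 1.1(i) applies. The last inequality is strict where $ax<x_\phi$ and $K(x)>0$. At such a point we would have $\bar w(x)<v(x)=0$, which is impossible in an MPE.

(ii) Let $v(x)=[W(ax)+1/N]/a$. By (4) and (5),
$$K(x)Bv(x)\le\big[W(ax)+K^\dagger(ax)\gamma(ax)/N\big]/a .$$
If $ax<1$, then $K^\dagger\gamma\le\gamma+W\le1$ at $ax$, because $\phi^\dagger(y)\le1+y$. If $ax\ge1$, the term $K^\dagger(ax)\gamma(ax)/(Na)$ equals $1/a-x$, which is at most $-(x-1)^+$. In both cases $v\ge KBv+(x-1)^+\ge KBv-k_n\gamma$, and Lemma 1.1(i) applies. ■

The two lemmas point in opposite directions: payoffs limit the intensity, and the intensity limits payoffs. We combine them by reducing the factor $a$ as far as possible.

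**Proposition 3.1 (Bounds on equilibria)** *Consider an MPE with cut-off $\underline p$ and average payoff $\bar u$.*

*(i) We have $\underline p\ge p_N^\circ$ and $\bar u\le U_N^\circ$. Also, $\underline p\ge p_N^\dagger/3$.*

*(ii) If the MPE is pure and $N=2$, then $\underline p\ge p_2^\dagger$ and $\bar u\le U_2^\dagger$.*

*(iii) If the MPE is pure, then*
$$\underline p\ge\frac N{N+1}\,p_N^\dagger\qquad\text{and}\qquad\bar u(p)\le U_N^\dagger(p)+\frac{p\,(\lambda_1h-s)}{N+1}.$$

PROOF: Call $x$ *critical* if $x<1$ and $K(x)>1$. At all other points, (5) holds for every schedule and every $a\ge1$.

At a critical point, some number $M\ge2$ of players have $k_n>0$. By Lemma 3.1(i), their payoffs $w_n$ sum to at least $(M-1)K\gamma$. This has two consequences. First, $\bar w\ge K\gamma/N$. Second, some player has $x\ge w_n>\gamma/2$, so that $x>1/3$. Hence (5) holds with $a=3$ for every schedule.

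Take $\phi=\phi^\circ$ in case (i), and $\phi=\phi^\dagger$ in cases (ii) and (iii). Let $a$ be the smallest number in $[1,3]$ for which (5) holds. It exists because $K^\phi$ is right-continuous. At each critical $x$, we choose $y\in[1/N,N]$ with $\phi(y)=K(x)$ as follows.

- In case (i), let $y=K(x)/N$. By Lemma 3.2(i), $W(ax)\ge a\bar w(x)\ge ay\gamma(x)$.
- In case (ii), let $y=1$. Both players use $R$, so $\bar w(x)\ge\gamma(x)$, and again $W(ax)\ge ay\gamma(x)$.
- In case (iii), let $y=K(x)-1\ge1$. An experimenting player has $w_n(x)\ge y\gamma(x)$. By Lemma 3.2(ii), $W(ax)\ge ay\gamma(x)-1/N$.

Since $a\gamma(x)=\gamma(ax)+a-1$, it follows that
$$W(ax)-y\gamma(ax)\ge\rho,$$
where $\rho=(a-1)/N$ in cases (i) and (ii), and $\rho=a-1-1/N$ in case (iii). Note that $\rho$ does not depend on $x$.

Suppose that $\rho>0$, and put $a'=\max\{1,\,a-\rho/(N+1)\}<a$. The function $W-y\gamma$ has slope at most $N+1$, and $x<1$. So $W(a'x)\ge y\gamma(a'x)$, and therefore $K^\phi(a'x)\ge\phi(y)=K(x)$, at every critical $x$. This contradicts the minimality of $a$.

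Thus (5) holds with $a=1$ in cases (i) and (ii), and with $a=1+1/N$ in case (iii). The claims now follow from Lemma 3.2(i), with $a=3$ and $\phi=\phi^\dagger$ for the last claim in (i). To return to the original variables, note that dividing the odds by $a$ divides the belief by at most $a$. For $a=1+1/N$, moreover, $W(ax)/a\le W(x)+x/(N+1)$, and $(s-\lambda_0h)(1-p)x=p(\lambda_1h-s)$. ■

## 4 Pure-Strategy Equilibria

We now show that the players can implement the constrained solution for $\phi^\dagger$ exactly. They share the burden equally, in the sense that their payoffs coincide at the end of each short round of turns.

**Proposition 4.1 (Equal sharing)** *For every $N\ge2$ and $\lambda_0\ge0$, there is a pure-strategy MPE with average payoff $U_N^\dagger$ and cut-off $p_N^\dagger$. At least one player uses $R$ at every belief above $p_N^\dagger$. Actions switch only at $p_N^\dagger$ and along a strictly decreasing sequence of beliefs that converges to it.*

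PROOF: Write $W=W^\dagger$ and $z_0=x_N^\dagger$. For $m=1,\dots,N-1$, let $z_m$ be the unique solution of $W=m\gamma$. Then $z_0<z_1<\dots<z_{N-1}<1$. The intensity will be $0$ up to $z_0$, $m$ on $]z_{m-1},z_m]$, and $N$ above $z_{N-1}$. We look for payoffs $w_n=W+d_n$, where $\sum_nd_n=0$ and $d_n=0$ outside $]z_0,z_{N-1}[$.

*Step 1: a grid.* Define the decreasing function $\ell(x)=r\gamma(x)/(\Delta\lambda\,x)$. On $]z_0,z_1[$ we have $K^\dagger=1$, so Proposition 2.1 gives
$$rW+r\gamma/N=rBW\le JW-\lambda_0W\le\Delta\lambda\,x.\tag{6}$$
Letting $x\uparrow z_1$ yields $\ell(z_1)\le N/(N+1)$. The point $\hat x$ with $\ell(\hat x)=1$ therefore lies below $z_1$.

Put $\gamma_0=\gamma(z_{N-1})$ and $L=\ell(z_0)$. Choose $\epsilon>0$ with $\epsilon\le z_1-\hat x$ and
$$(2\lambda_0+r)\,\epsilon\le r\gamma_0/(2N^2).\tag{7}$$
Since $W>0$ above $z_0$, there is a sequence $z_{N-1}=x_0>x_1>\cdots$ that converges to $z_0$, contains $z_1,\dots,z_{N-1}$, and satisfies
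$$L\,(x_i-x_{i+1})<\min\{\epsilon,W(x_{i+1})\},\qquad x_i\le qx_{i+1}.\tag{8}$$
The second requirement is void if $\lambda_0=0$.

*Step 2: the turns.* We treat the cells $]x_{i+1},x_i]$ in order. Suppose that the $d_n$ have been defined on $[x_i,\infty[$, with $d_n(x_i)=0$, $|d_n|\le\epsilon$ and $\sum_nd_n=0$. Let $m\le N-1$ be the intensity on the next cell. There, the equation $w_n=mBw_n-k_n\gamma$ reads
$$\Delta\lambda\,xd_n'+(\lambda_0+r/m)\,d_n=Jd_n-r\gamma\,(k_n/m-1/N).\tag{9}$$
By (8), the term $Jd_n$ is already known on the cell. It is zero if $\lambda_0=0$. With $\alpha=(\lambda_0+r/m)/\Delta\lambda$, equation (9) becomes
$$(x^\alpha d_n)'=\frac{r\,x^{\alpha-1}\gamma}{m\Delta\lambda}\left[\frac mN+\frac{m\,Jd_n}{r\gamma}-k_n\right].\tag{10}$$

Let $\nu$ be the probability measure on the cell with density proportional to $x^{\alpha-1}\gamma(x)$. Then $d_n(x_{i+1})=0$ if and only if
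$$\int k_n\,d\nu=\theta_n:=\frac mN+\int\frac{m\,Jd_n}{r\gamma}\,d\nu .$$
The $\theta_n$ sum to $m$, and $|\theta_n-m/N|\le1/(4N)$ by (7). So each lies in $]0,1[$.

Divide $]0,m]$ into consecutive left-open, right-closed intervals $I_1,\dots,I_N$ of lengths $\theta_1,\dots,\theta_N$. Let $F$ be the distribution function of $\nu$. Player $n$ uses $R$ at $x$ if one of the numbers $F(x),F(x)+1,\dots,F(x)+m-1$ lies in $I_n$, and uses $S$ otherwise. No $I_n$ contains two of these numbers. Hence exactly $m$ players use $R$ at each point, and $\int k_n\,d\nu=\theta_n$. The strategies are left-continuous and switch finitely often in the cell.

Summing (9) over $n$ shows that $\sum_nd_n=0$ on the cell. As long as $|d_n|\le\epsilon$, conditions (7) and (9) and the bound $|k_n/m-1/N|\le1-1/N$ give
$$|d_n'|\le\ell(x)\le L.\tag{11}$$
Moving down from $x_i$ and using (8), we obtain $|d_n|<\min\{\epsilon,W\}$ throughout the cell. This completes the induction.

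The resulting $d_n$ are Lipschitz and satisfy $|d_n|\le W$. So the $w_n$ are test functions that vanish on $[0,z_0]$ and solve $w_n=KBw_n-k_n\gamma$ almost everywhere.

*Step 3: incentives.* On $[\hat x,\infty[$, (11) gives $|d_n'|\le1$. For $m=1,\dots,N-1$, the function $w_n-m\gamma$ is therefore non-decreasing there, and it vanishes at $z_m$. On $[0,\hat x]$ we have $W-\gamma\le-(z_1-\hat x)\le-\epsilon$, so $w_n\le\gamma$. Together with $w_n\ge0$, this shows that
$$(m-1)\gamma\le w_n\le m\gamma\quad\text{on }]z_{m-1},z_m],\qquad w_n\ge(N-1)\gamma\quad\text{above }z_{N-1}.$$
These inequalities imply the first two conditions of Lemma 3.1(ii).

Below $z_0$ we have $rBw_n=Jw_n\le N\,JW\le r\gamma$, because $w_n\le NW$ and $g_W\le0$. This is the third condition. ■

We can now state the main result.

**Proposition 4.2 (Best equilibria)**

*(i) If $\lambda_0=0$, then for every $N\ge2$ there is a pure-strategy MPE that has the efficient cut-off $p_N^*$ and performs exactly the efficient amount of experimentation.*

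*(ii) If $\lambda_0>0$, then for every $N\ge2$ all MPE, pure or mixed, have cut-offs of at least $p_N^\circ$, and $p_N^\circ>p_N^*$.*

*(iii) Let $N=2$ and $\lambda_0\ge0$. Among pure-strategy MPE, the equilibrium of Proposition 4.1 has the lowest cut-off and the highest average payoff at every belief. There is also an MPE with cut-off $p_2^\circ$ and average payoff $U_2^\circ$, which is best in the same sense among all MPE.*

*(iv) For every $N\ge2$ and $\lambda_0\ge0$, the infimum of the cut-offs of pure-strategy MPE lies in $[\frac N{N+1}p_N^\dagger,\;p_N^\dagger]$. At each belief $p$, the supremum of their average payoffs exceeds $U_N^\dagger(p)$ by at most $p(\lambda_1h-s)/(N+1)$.*

PROOF: For (i), combine Propositions 2.2 and 4.1. The intensity is at least one above $p_N^*$ and zero below, so the players traverse the same beliefs as the team, only more slowly. Part (ii) follows from Propositions 2.2 and 3.1(i). Part (iv) and the first claim in (iii) follow from Propositions 3.1 and 4.1.

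For the second claim in (iii), it suffices by Proposition 3.1(i) to construct the equilibrium. Write $W=W^\circ$ and $z_0=x_2^\circ$, and let $z_1$ solve $W=\gamma/2$.

Above $z_1$, both players choose $K^\circ/2$, and $w_n=W$. Where this action is below one, it equals $W/\gamma$, so $w_n=K_{\neg n}\gamma$. Where it equals one, $w_n\ge\gamma$.

On $]z_0,z_1]$, the players take turns with intensity one. We construct the turns by Step 2 of the previous proof, with $\gamma_0=\gamma(z_1)$ and a grid satisfying (7) and (8). This gives $|d_n|\le W$, and hence $0\le w_n\le2W\le\gamma$.

On $[0,z_0]$, both use $S$, and $rBw_n\le2JW\le r\gamma$. Lemma 3.1(ii) now applies. ■

With two players, raising the intensity above one requires both to be willing to experiment, so nothing is gained by favouring either. With three or more, it is enough to make two of them willing.

**Proposition 4.3 (Unequal sharing)** *If $N\ge3$, there is a pure-strategy MPE whose average payoff is at least $U_N^\dagger$ everywhere, and strictly greater at all beliefs in some interval $]p',1[$. If $\lambda_0>0$, its cut-off is strictly below $p_N^\dagger$.*

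PROOF: See the Appendix. ■

So the optimality of the equilibrium of Proposition 4.1 among pure-strategy MPE is confined to two players.

## 5 Many Players

Let $\lambda_0>0$, and define $\chi(z)=\lambda_0(q^z-1)-\Delta\lambda\,z$. This function is strictly convex and vanishes at $0$ and $1$. There is thus a unique $\beta>1$ with
$$\chi(\beta)=r.$$
Equivalently, $-\beta$ is the negative root of (1) for $N=1$, the root that is discarded in solving the single-agent problem.

**Proposition 5.1 (Large groups)** *Let $\lambda_0>0$. Then*
$$\frac1{2q}\Big(\frac r{\lambda_0N}\Big)^{1/\beta}\le x_N^\dagger\le2q\,N^{-1/\beta}.\tag{12}$$
*As $N\to\infty$ with the other parameters fixed, the infimum of the cut-offs of all MPE is of exact order $N^{-1/\beta}$, and so is the infimum over pure-strategy MPE. The efficient cut-off is of exact order $1/N$.*

PROOF: Write $W=W^\dagger$. Since $rBx^\beta=\chi(\beta)x^\beta$, the process $e^{-r\tau}X_\tau^\beta$ is a martingale.

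We first show that $W(x)\le2^{\beta-1}x^\beta$. This is clear for $x\le x_N^\dagger$, and follows from $W\le x$ for $x\ge1/2$. In between, $W<\gamma$, so $K^\dagger=1$ and $BW\ge W$. If $\sigma$ is the exit time of $X$ from $]x_N^\dagger,1/2[$, then
$$W(x)\le\mathrm E\big[e^{-r\sigma}W(X_\sigma)\big]\le2^{\beta-1}\mathrm E\big[e^{-r\sigma}X_\sigma^\beta\big]=2^{\beta-1}x^\beta .$$
The equation $g_W(x_N^\dagger)=0$ now gives
$$r(1-x_N^\dagger)/N\le\lambda_02^{\beta-1}(qx_N^\dagger)^\beta.$$
This proves the lower bound in (12) if $x_N^\dagger\le1/2$. If $x_N^\dagger>1/2$, that bound follows from $\lambda_0q^\beta>r$.

For the upper bound, (4) implies $BW-W\le1/N$. Start $X$ at $x_N^\dagger$, and let $\sigma\le\infty$ be the first time at which $X\ge2$. When $\sigma$ is finite, $W(X_\sigma)\ge1$ and $X_\sigma\le2q$. As $W(x_N^\dagger)=0$, Dynkin's formula gives $\mathrm E[e^{-r\sigma}]\le1/N$. Hence
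$$(x_N^\dagger)^\beta=\mathrm E\big[e^{-r\sigma}X_\sigma^\beta;\ \sigma<\infty\big]\le(2q)^\beta/N .$$

By Propositions 3.1(i) and 4.1, both infima lie between $p_N^\dagger/3$ and $p_N^\dagger$. Finally, (1) says that $\chi(-\mu_N)=r/N$, so $N\mu_N\to r/(\Delta\lambda-\lambda_0\ln q)$. ■

Without successes, it takes an amount of experimentation $\ln(x/x')/\Delta\lambda$ to bring the odds from $x$ down to $x'$. For a fixed prior in $]0,1[$, the supremum of this amount over all MPE is therefore
$$\frac{\ln N}{\beta\,\Delta\lambda}+O(1),\qquad\text{against}\qquad\frac{\ln N}{\Delta\lambda}+O(1)$$
for the team. If $\lambda_1=2\lambda_0$ and $r=\lambda_0$, for example, then $\beta=2$, and a large group performs at most about half the efficient amount.

This is a limitation of Markov strategies. In the frequent-action limit of the discrete-time game, Hörner, Klein and Rady (2022, Theorem 1) show that perfect Bayesian equilibria achieve efficiency under pure Poisson learning if and only if $j(p_N^*)\le p_1^*$, where $p_1^*$ is the single-agent cut-off. When $\lambda_0>0$, that condition holds for all large $N$.

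## 6 Concluding Remarks

Our constructions use infinitely many switches. Hörner, Klein and Rady (2022) point out that the infinite-switching equilibria of the conclusive-news game have no counterpart in discrete time, and we make no claim about discrete time here. The bounds of Proposition 3.1 apply however often the players switch.

Two questions remain open. One is the exact optimum for three or more players. Propositions 4.2 and 4.3 confine the pure-strategy optimum to a narrow range and show that our equal-sharing equilibrium does not attain it. The other is whether a uniformly best equilibrium exists when only finitely many switches are allowed, as in Keller and Rady (2010).

## Appendix

### Proof of Lemma 3.1

(i) A player secures $w_n\ge0$ by always using $S$. Lemma 1.1(i) with $v(x)=x$ gives $w_n\le x$.

For the last claim we return to the original variables. Suppose that $k_n(p)>0$ and $u_n(p)-s<K_{\neg n}(p)c(p)$. Then $K_{\neg n}(p)>0$. Since $K$ is bounded away from zero just left of $p$, the belief drifts from $p$ to $p-\epsilon$ in time $O(\epsilon)$, so $u_n$ is left-continuous at $p$. There is thus an interval $I=\,]p-\epsilon,p]$ on which $k_n$, $K_{\neg n}$ and $K_{\neg n}c-(u_n-s)$ are all positive and bounded away from zero. Let player $n$ deviate to $S$ on $I$, and mark the resulting quantities with a tilde.

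Let $P_\tau$ be the belief after an amount $\tau$ of experimentation. Its law does not depend on the strategies. Put
$$D_\tau=\exp\Big(-\int_0^\tau\frac{r\,d\sigma}{K(P_\sigma)}\Big),\qquad f=-\frac{rk_nc}K,$$
with $D_\tau=0$ if the integral diverges, and $f=0$ where $K=0$. Changing time gives
$$u_n(p)-s=\mathrm E\int_0^\infty D_\tau f(P_\tau)\,d\tau,$$
and likewise for the deviation.

With the bounded function $G=r(1/K_{\neg n}-1/K)\mathbf 1_I$, we have $\tilde D_\tau=D_\tau\exp(-\int_0^\tau G(P_\sigma)\,d\sigma)$. Hence
$$D_\tau-\tilde D_\tau=\int_0^\tau\tilde D_\sigma\,G(P_\sigma)\exp\Big(-\int_\sigma^\tau\frac{r\,d\sigma'}{K(P_{\sigma'})}\Big)d\sigma .$$
Fubini's theorem and the Markov property now give
$$\begin{aligned}\tilde u_n(p)-u_n(p)&=\mathrm E\int_0^\infty\tilde D_\tau\,\big[\tilde f-f-G\,(u_n-s)\big](P_\tau)\,d\tau\\&=\mathrm E\int_0^\infty\tilde D_\tau\Big[\mathbf 1_I\,\frac{rk_n}{KK_{\neg n}}\big(K_{\neg n}c-(u_n-s)\big)\Big](P_\tau)\,d\tau>0.\end{aligned}$$
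This contradicts equilibrium.

(ii) By Lemma 1.1(ii), the $w_n$ are the payoffs of the profile. Their equation can be written as $w_n-K_{\neg n}\gamma=K(Bw_n-\gamma)$. The three conditions therefore say that $k_n$ maximises $k(Bw_n-\gamma)$ over $k\in[0,1]$, almost everywhere. It follows that $w_n\ge(K_{\neg n}+k)Bw_n-k\gamma$ for all $k\in[0,1]$. By Lemma 1.1(i), no deviation yields more than $w_n$. ■

### Proof of Proposition 4.3

For $0<\eta\le1/(2N)$, let $\phi^\eta$ equal $2$ on $[1-\eta,1[$ and agree with $\phi^\dagger$ elsewhere. Let $W^\eta\ge W^\dagger$ be its fixed point, and $z_0^\eta$ its cut-off. Let $z$ solve $W^\eta=(1-\eta)\gamma$, and let $z_m^\eta$ solve $W^\eta=m\gamma$ for $m=2,\dots,N-1$. In the notation of Proposition 4.1, $z<z_1$ and $z_{N-1}^\eta\le z_{N-1}$. In particular, $\gamma\ge\gamma_0$ up to $z_{N-1}^\eta$.

*The improvement.* On $]z,z_1[$, the intensity under $\phi^\eta$ is at least $2$, while $K^\dagger=1$. Formula (2) therefore gives $W^\eta>W^\dagger$ above $z$.

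Now let $\lambda_0>0$. If $W^\eta>W^\dagger$ above some point $z'$, then $g_{W^\eta}>g_{W^\dagger}$ above $z'/q$. By (2), the strict inequality $W^\eta>W^\dagger$ then extends to all points above $\max\{z'/q,z_0^\eta\}$. After finitely many repetitions it holds above $z_0^\eta$. Thus $g_{W^\dagger}(z_0^\eta)<g_{W^\eta}(z_0^\eta)=0$, and $z_0^\eta<x_N^\dagger$.

It remains to implement $W^\eta$ in equilibrium for small $\eta$.

*Constants independent of $\eta$.* Let $\rho=1/(4N+2)$. Applying (6) to $W^\eta$ as $x\uparrow z$ gives
$$\ell(z)\le\frac1{1-\eta+1/N}\le1-2\rho .$$
Define $\hat x<x'\le z$ by $\ell(\hat x)=1-\rho$ and $\ell(x')=1-2\rho$. Choose $\epsilon\le x'-\hat x$ satisfying (7), and put $L=\ell(x_N^*)$.

We have $W^\eta(z)\ge\gamma_0/2$, and $W^\eta$ has slope at most $1$, so $z-z_0^\eta\ge\gamma_0/2$. The function $W^\eta-2\gamma$ is at most $-\gamma_0$ at $z$ and has slope at most $3$, so $z_2^\eta-z\ge\gamma_0/3$. There is therefore a $\zeta>0$, independent of $\eta$, such that $]z-\zeta,z+\zeta]$ lies in $]z_0^\eta,z_2^\eta]$ and satisfies (8) for $W^\eta$.

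Take a grid satisfying (8) that has this interval as one cell and contains $z_2^\eta,\dots,z_{N-1}^\eta$. Treat all other cells as in Step 2 of the proof of Proposition 4.1.

*The special cell.* We require $d_n(z-\zeta)=d_n(z+\zeta)=0$, and
$$d_1(z)=d_2(z)=\eta\gamma(z),\qquad d_n(z)=-\frac{2\eta\gamma(z)}{N-2}\quad\text{for }n\ge3 .$$
Put $z^+=z+3\eta/\rho$, which is below $z+\zeta/2$ for small $\eta$. On $]z,z^+]$, players 1 and 2 use $R$ and the others use $S$. Solving (9) from $z$ gives values $d_n(z^+)$ that are $O(\eta)$ and sum to zero.

The remaining intervals are $]z-\zeta,z]$, with intensity $1$, and $]z^+,z+\zeta]$, with intensity $2$. Each has length at least $\zeta/2$. By (10), the prescribed boundary values change the required shares $\theta_n$ on these intervals by $O(\eta)$ and leave their sum unchanged. Since $N\ge3$, the unchanged shares lie in $[3/(4N),\,1-3/(4N)]$. For small $\eta$, the new shares therefore lie in $]0,1[$ and can be assigned as before.

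Equation (9) holds throughout the cell. So (11) and (8) again give $|d_n|<\min\{\epsilon,W^\eta\}$ there, and the induction continues.

*Incentives.* By (11), $w_n-\gamma$ has slope at least $\rho$ on $[\hat x,\infty[$. Its value at $z$ is zero for players 1 and 2, and lies in $[-3\eta,0]$ for the others. Hence:

- all players have $w_n\le\gamma$ on $[\hat x,z]$;
- players 1 and 2 have $w_n\ge\gamma$ above $z$;
- all players have $w_n\ge\gamma$ above $z^+$.

Below $\hat x$ we have $W^\eta-\gamma\le-\epsilon$, so $w_n\le\gamma$ there too. The inequalities involving $m\gamma$ for $m\ge2$, and the condition below $z_0^\eta$, follow as in Step 3 of the proof of Proposition 4.1. By Lemma 3.1(ii), the profile is an MPE with normalised average payoff $W^\eta$. ■
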